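\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}_p}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\UBB}{\underline{\BB}}
\newcommand{\UL}{\underline{L}}
\DeclareMathOperator{\extent}{ext}
\DeclareMathOperator{\intent}{int}

\begin{document}
\title{The Limits of Dismantling for Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Dismantling a finite lattice, whether by elements or by intervals, means passing to a proper sublattice.
We determine, up to constant factors, how much the best such step preserves in the worst case.
For every $n\ge 3$ there is a lattice with $n$ elements whose proper sublattices all have $O(n^{1/3})$ elements.
This matches the lower bound $n^{1/3}$ of Freese, Hyndman and Nation.
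In Formal Concept Analysis, we show that every finite formal context with at least four concepts and $N$ incidences has a proper closed subrelation with at least $\sqrt{N/2}$ incidences.
Our examples show that this bound is also optimal up to a constant factor.

\keywords{Formal Concept Analysis \and Dismantling \and Maximal Sublattices \and Closed Subrelations \and Finite Planes}
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Lattices that can be taken apart by deleting one doubly irreducible element at a time were studied by Rival~\cite{rival74} and by Kelly and Rival~\cite{kelly}.
Felde and Koyda~\cite{felde} allow the deletion of a whole interval, provided that a complete sublattice remains.
They prove that this process ends in a unique lattice, the DI-core, and they give a lattice with twelve elements in which no interval can be deleted.
One may hope to get further by deleting several intervals at once, or sets of some other shape.
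Any such rule that preserves suprema and infima leads to a proper sublattice.
Its reach is therefore limited by the size of the largest proper sublattice.

For distributive lattices, and more generally for bounded homomorphic images of free lattices, maximal sublattices arise by deleting an interval~\cite{rival73,adams}; see~\cite{adaricheva} for further classes.
Adams, Freese, Nation and Schmid~\cite{adams} found arbitrarily large finite lattices in which \emph{one} maximal sublattice has only 14 elements.
The work closest to ours concerns the \emph{largest} one.
Building on a theorem of Whaley~\cite{whaley} on infinite lattices, Freese, Hyndman and Nation~\cite{fhn} proved that every lattice with $n\ge3$ elements has a proper sublattice with at least $n^{1/3}$ elements, and with at least $n^{1/2}$ elements if the lattice is modular.
The best earlier examples we know of are the subspace lattices of the projective planes over prime fields, whose largest proper sublattices have order of magnitude $n^{1/2}$.

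We close this gap by showing that $n^{1/3}$ is the correct order of magnitude, without a logarithmic correction.
Our lattices have length three and are assembled from many affine planes over a prime field $\F$.
A sublattice either contains such a plane entirely, and then spreads to the whole lattice, or its points in the plane lie on eight lines.
We let the planes overlap in such a way that these restrictions leave only $O(p)$ of the $14p^3+2$ elements.

In Formal Concept Analysis (FCA), dismantling replaces the incidence relation $I$ by a proper closed subrelation~\cite{felde}, so it is natural to count the surviving incidences.
We prove that at least $\sqrt{|I|/2}$ of them can be kept whenever there are at least four concepts.
The contexts of our lattices show that this is optimal up to a constant factor, whereas projective planes would only limit the exponent to $2/3$.

Section~\ref{sec:basics} fixes the notation and states the results we use.
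Section~\ref{sec:lattice} contains the construction and the bound for lattices.
Section~\ref{sec:context} treats closed subrelations, and Section~\ref{sec:conclusion} concludes.

\section{Basics}
\label{sec:basics}

All lattices and contexts are finite, and we follow the notation of~\cite{fca-book}.
The ideal and the filter of an element $x$ are written $(x]$ and $[x)$.
A sublattice is \emph{complete} if it contains $\bot$ and $\top$, and \emph{proper} if it is not the whole lattice.
An interval $S$ of $\UL$ is \emph{dismantling} in the sense of~\cite{felde} exactly if $L\setminus S$ is a complete sublattice.
We write $\sigma(\UL)$ for the largest size of a proper sublattice of $\UL$, and put
\[
f(n)\coloneqq\min\{\sigma(\UL)\mid \UL\text{ is a lattice with $n$ elements}\}.
\]

\begin{proposition}[Freese, Hyndman, Nation \cite{fhn}]\label{prop:fhn}
For all $n\ge3$ we have $f(n)\ge n^{1/3}$.
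\end{proposition}

Let $\K=(G,M,I)$ be a formal context with concept lattice $\UBB(\K)$.
A concept $x$ has extent $\extent(x)$ and intent $\intent(x)$.
Object and attribute concepts are denoted by $\gamma g=(g'',g')$ and $\mu m=(m',m'')$.
For a set $U$ of concepts let
\[
I(U)\coloneqq\bigcup_{x\in U}\extent(x)\times\intent(x).
\]
A relation $J\subseteq I$ is a \emph{closed subrelation} if each concept of $(G,M,J)$ is a concept of $\K$.
By a theorem of Wille, $U\mapsto I(U)$ is a bijection from the complete sublattices of $\UBB(\K)$ to the closed subrelations~\cite[Sect.~3.3]{fca-book}.
The \emph{closed subcontexts} of Koyda and Stumme~\cite[Thm.~1]{koyda} correspond in the same way to arbitrary sublattices $U$, and their incidence relation is again $I(U)$.
In both cases we say \emph{proper} if $U$ is proper.

For a prime $p$, a \emph{line} is a line of the affine plane $\F^2$.
There are $p^2+p$ lines, and those of the form $x=\text{const}$ are called \emph{vertical}.
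We need the following strengthening of the Cauchy--Davenport theorem.

\begin{proposition}[Pollard \cite{pollard}]\label{prop:pollard}
Let $p$ be a prime and $A,B\subseteq\F$.
For $s\in\F$ let $\rho(s)$ be the number of pairs $(a,b)\in A\times B$ with $a+b=s$.
Then, for every integer $k$ with $1\le k\le\min(|A|,|B|)$,
\[
\sum_{s\in\F}\min(k,\rho(s))\ \ge\ k\cdot\min(p,\,|A|+|B|-k).
\]
\end{proposition}

\section{Lattices with Only Small Proper Sublattices}
\label{sec:lattice}

We describe our lattices by their contexts.
A context $(G,M,I)$ with $G\cap M=\emptyset$ is viewed as a bipartite graph with vertex set $G\cup M$ and edge set $I$.

\begin{definition}
A nonempty context is \emph{linear} if its graph has no cycle of length four and every vertex has at least two neighbors.
A set $X$ of vertices is \emph{saturated} if it contains every vertex that has at least two neighbors in $X$.
It is \emph{proper} if $X\ne G\cup M$.
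\end{definition}

In a linear context it suffices to bound the proper saturated sets.

\begin{lemma}\label{lem:translation}
Let $\K=(G,M,I)$ be linear.
Then $\UBB(\K)$ consists of $\bot=(\emptyset,M)$, $\top=(G,\emptyset)$, the atoms $\gamma g=(\{g\},g')$ and the coatoms $\mu m=(m',\{m\})$, and these $|G|+|M|+2$ concepts are distinct.
For every proper sublattice $U$, the set
\[
X_U\coloneqq\{g\in G\mid\gamma g\in U\}\cup\{m\in M\mid \mu m\in U\}
\]
is saturated and proper.
\end{lemma}
\begin{proof}
Every object has two attributes, and no other object has both of them.
Hence $g''=\{g\}$, and dually $m''=\{m\}$.
As there are at least two objects and two attributes, this gives $M'=\emptyset$ and $G'=\emptyset$.
No concept has both two objects and two attributes, so the list is complete.
Its members are distinct because $|g'|,|m'|\ge2$.

If $m$ is incident with distinct objects $g,h$, then $\mu m=\gamma g\vee\gamma h$.
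Together with the dual statement, this shows that $X_U$ is saturated.
If $X_U=G\cup M$, then $U$ contains all atoms and coatoms, hence also $\bot$ and $\top$, and $U$ is not proper.
\qed
\end{proof}

From now on, $p$ denotes a prime greater than $1000$.
Our building block is the incidence graph of the points and the non-vertical lines of $\F^2$.

\begin{definition}
A subset of $\F^2$ is \emph{thin} if it is covered by at most eight lines, where vertical lines are allowed.
\end{definition}

A line meets a parabola $\{(c,a+c^2)\mid c\in\F\}$ in at most two points.
Thus a set containing 17 points of such a parabola is not thin.

It is classical that any quadrangle generates the projective plane over $\F$.
The next lemma is a substitute for this fact when vertical lines and points at infinity are unavailable.
Its proof uses the usual description of addition by three pencils of lines.

\begin{lemma}\label{lem:plane}
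Let $P\subseteq\F^2$ and let $\Lambda$ be a set of non-vertical lines.
Suppose that every non-vertical line through two points of $P$ is in $\Lambda$, and that every point on two lines of $\Lambda$ is in $P$.
If $P$ is not thin, then $P=\F^2$ and $\Lambda$ contains all non-vertical lines.
\end{lemma}
\begin{proof}
Let $d+1$ be the least number of lines of $\Lambda$ through a point of $P$.
The lines joining a point $z\in P$ to the other points of $P$ cover $P$.
So there are at least nine of them, and at most one is vertical.
Hence $d\ge7$.
Moreover, each $\ell\in\Lambda$ contains at least $d$ points of $P$.
Indeed, there is a point $z\in P\setminus\ell$, and at most one of the lines of $\Lambda$ through $z$ is parallel to $\ell$.

Choose $z_3\in P$ on exactly $d+1$ lines of $\Lambda$, let $\ell$ be one of these lines, and let $z_1,z_2$ be two further points of $P$ on $\ell$.
In the projective closure of $\F^2$ we can take $\ell$ as a new line at infinity, and choose affine coordinates $(\xi,\eta)$ on its complement such that the lines other than $\ell$ through $z_1$, $z_2$ and $z_3$ are
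\[
\xi=a,\qquad \eta=b,\qquad \xi+\eta=s\qquad(a,b,s\in\F),
\]
respectively.
We use $a,b,s$ as labels of these lines.
The words \emph{vertical} and \emph{parallel} keep their original meaning.
Let $A$ and $B$ consist of the labels of $d$ lines of $\Lambda\setminus\{\ell\}$ through $z_1$ and through $z_2$, respectively.
Let $C$ consist of the labels of the $d$ lines of $\Lambda\setminus\{\ell\}$ through $z_3$ and the label of the vertical line through $z_3$.

Let $(a,b)\in A\times B$.
If the two corresponding lines are not parallel, they meet in a point of $P\setminus\ell$.
The line joining this point to $z_3$ has label $a+b$, and it is vertical or belongs to $\Lambda$.
Thus $a+b\in C$.
At most $d$ pairs $(a,b)$ correspond to parallel lines.
Proposition~\ref{prop:pollard} with $k=2$ therefore yields
\[
2\min(p,2d-2)\ \le\ \sum_{s\in\F}\min(2,\rho(s))\ \le\ 2|C|+d\ =\ 3d+2.
\]
Since $d\ge7$, we have $2(2d-2)>3d+2$, and so $2p\le3d+2$.
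Counting the points of $P$ on the lines of $\Lambda$ through $z_3$ gives
\[
|P|\ \ge\ 1+(d+1)(d-1)\ =\ d^2\ \ge\ \tfrac49(p-1)^2\ >\ 3p.
\]

Assume that some $z\in\F^2$ is not in $P$.
Of the $p+1$ lines through $z$, one is vertical and at most one is in $\Lambda$.
Each of the others contains at most one point of $P$.
Hence $|P|\le3p$, a contradiction.
So $P=\F^2$, and the claim about $\Lambda$ follows.
\qed
\end{proof}

Next we cut the space $\F^3$ into planes in three different ways.

\begin{definition}
For maps $\alpha,\beta\colon\F^2\to\F$ we define three bijections $\varphi_r\colon\F^3\to\F\times\F^2$ by
\begin{align*}
\varphi_0(a,b,c)&\coloneqq(a+b;\ c,\ a+c^2),\\
\varphi_1(a,b,c)&\coloneqq(a;\ b,\ c+\alpha(a,b)),\\
\varphi_2(a,b,c)&\coloneqq(b;\ a,\ c+\beta(a,b)).
\end{align*}
The \emph{slices} of a set $Y\subseteq\F^3$ are the $3p$ sets
\[
Y_{r,t}\coloneqq\{(x,y)\in\F^2\mid(t;x,y)\in\varphi_r(Y)\},\qquad r\in\{0,1,2\},\ t\in\F.
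\]
\end{definition}

For fixed $(a,b)$, the triples $(a,b,c)$ form a vertical line under $\varphi_1$ and $\varphi_2$, but a parabola under $\varphi_0$.
The vertical lines will exclude cycles of length four, and the parabolas will make saturated sets spread.

If the slices of $Y$ are thin for one value of $r$, then $|Y|\le8p^2$.
For suitable $\alpha$ and $\beta$, the three conditions together give a bound that is linear in $p$.
The idea of overlaying randomly relabeled copies of an algebraic structure is borrowed from Alon and R\"odl~\cite{alon}.

\begin{lemma}\label{lem:shifts}
There are maps $\alpha,\beta$ such that every $Y\subseteq\F^3$ whose slices are all thin has at most $1856p$ elements.
\end{lemma}
\begin{proof}
Choose all values of $\alpha$ and $\beta$ independently and uniformly at random.
A \emph{selection} assigns to each pair $(r,t)$ a list of eight lines, with repetitions allowed.
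We denote the union of these lines by $Z_{r,t}$.
The number of selections is $(p^2+p)^{24p}\le(2p^2)^{24p}$.

Fix a selection.
Call $(a,b)\in\F^2$ \emph{exceptional} if the list for $(1,a)$ contains the line $x=b$ or the list for $(2,b)$ contains the line $x=a$.
There are at most $16p$ exceptional pairs.
Call $c$ a \emph{candidate} for $(a,b)$ if $(c,a+c^2)\in Z_{0,a+b}$.
Every pair has at most 16 candidates.
Neither notion depends on $\alpha$ or $\beta$.
A pair $(a,b)$ is a \emph{hit} if it is not exceptional and has a candidate $c$ with
\[
(b,\,c+\alpha(a,b))\in Z_{1,a}\quad\text{and}\quad(a,\,c+\beta(a,b))\in Z_{2,b}.
\]
If $(a,b)$ is not exceptional, then $Z_{1,a}$ has at most eight points on the line $x=b$, and $Z_{2,b}$ has at most eight points on the line $x=a$.
So every pair is a hit with probability at most $16(8/p)^2=1024/p^2$.
This event depends only on $\alpha(a,b)$ and $\beta(a,b)$, so the events for the different pairs are mutually independent.
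The probability of at least $100p$ hits is therefore at most
\[
\binom{p^2}{100p}\left(\frac{1024}{p^2}\right)^{100p}
\le\left(\frac{1024\,e}{100p}\right)^{100p}
\le\left(\frac{28}{p}\right)^{100p}.
\]
The sum over all selections is at most $(2^{24}\,28^{100}\,p^{-52})^p$.
This is less than $1$, because $2^{24}\,28^{100}<10^{153}<p^{52}$.
Hence we can fix $\alpha$ and $\beta$ such that every selection has fewer than $100p$ hits.

Now let all slices of $Y$ be thin, and take a selection with $Y_{r,t}\subseteq Z_{r,t}$ for all $r,t$.
If $(a,b,c)\in Y$, then $c$ is a candidate for $(a,b)$, and $(a,b)$ is exceptional or a hit.
Thus $|Y|\le16(16p+100p)=1856p$.
\qed
\end{proof}

We fix such maps $\alpha,\beta$ for each $p$.
To apply Lemma~\ref{lem:shifts} to objects and attributes alike, we arrange 14 copies of $\F^3$ along the \emph{Heawood graph} $H$.
This graph has vertex set $\mathbb{Z}_{14}$, the edges $\{i,i+1\}$ for all $i$, and the edges $\{i,i+5\}$ for even $i$.
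It is connected and 3-regular, every edge joins an even and an odd vertex, and it has no cycle of length four.
For adjacent $i,j$ put
\[
r(i,j)\coloneqq\begin{cases}0&\text{if }j=i+1,\\ 1&\text{if }j=i-1,\\ 2&\text{otherwise.}\end{cases}
\]
At each vertex $i$ every value occurs once, and $r(i,j)$ and $r(j,i)$ are never both $0$.

\begin{definition}\label{def:context}
The context $\K_p$ has vertex set $\mathbb{Z}_{14}\times\F^3$.
We call $\{i\}\times\F^3$ the \emph{block} $i$.
The even blocks consist of objects and the odd blocks of attributes.
Two vertices $(i,w)$ and $(j,\tilde w)$ are incident if and only if $\{i,j\}$ is an edge of $H$ and the triples $(t;x,y)=\varphi_{r(i,j)}(w)$ and $(\tilde t;\tilde x,\tilde y)=\varphi_{r(j,i)}(\tilde w)$ satisfy
\[
t=\tilde t\quad\text{and}\quad y+\tilde y=x\tilde x .
\]
\end{definition}

Read $(x,y)$ as a point and $(\tilde x,\tilde y)$ as the line $y=\tilde xx-\tilde y$.
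Then the graph between two adjacent blocks consists of $p$ disjoint copies of the incidence graph of points and non-vertical lines, one for each $t$.
We call these copies \emph{planes}.
The defining equation is symmetric, so either side of a plane can be taken as its set of points.
Every vertex has $p$ neighbors in each of the three adjacent blocks.

\begin{lemma}\label{lem:linear}
The context $\K_p$ is linear.
No two distinct objects in the set $D\coloneqq\{(0,(a,a,0))\mid a\in\F\}$ have a common attribute.
\end{lemma}
\begin{proof}
Let $(i,(a,b,c))$ and $(i,(\tilde a,\tilde b,\tilde c))$ be distinct vertices, and let $j$ be adjacent to $i$.
The two vertices have a common neighbor in block $j$ exactly if they are points of the same plane between $i$ and $j$ and do not lie on a common vertical line of that plane.
This neighbor is then unique.
Explicitly, the condition reads
\begin{align*}
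a+b=\tilde a+\tilde b\ \text{ and }\ c\ne\tilde c&\qquad\text{if }r(i,j)=0,\\
a=\tilde a\ \text{ and }\ b\ne\tilde b&\qquad\text{if }r(i,j)=1,\\
b=\tilde b\ \text{ and }\ a\ne\tilde a&\qquad\text{if }r(i,j)=2.
\end{align*}
As $p$ is odd, two distinct members of $D$ satisfy none of these conditions.
Moreover, the three conditions exclude each other, so two vertices of the same block have at most one common neighbor altogether.
In a cycle of length four in $\K_p$, two opposite vertices would lie in the same block, since $H$ has no such cycle.
They would have two common neighbors, which is impossible.
\qed
\end{proof}

For a set $X$ of vertices we write $X^i\coloneqq\{w\in\F^3\mid(i,w)\in X\}$.
A single slice that is not thin forces a saturated set to be everything.

\begin{lemma}\label{lem:spread}
Let $X$ be a proper saturated set in $\K_p$.
Then all slices of all sets $X^i$ are thin, and $|X|\le25984p$.
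\end{lemma}
\begin{proof}
Assume that $X^i_{r,t}$ is not thin, and let $j$ be the neighbor of $i$ with $r(i,j)=r$.
Since $X$ is saturated, its restriction to a plane satisfies the closure conditions of Lemma~\ref{lem:plane}.
So $X$ contains both sides of the plane with index $t$ between $i$ and $j$.
After exchanging $i$ and $j$ if necessary, we have $X^i_{r,t}=\F^2$ with $r\in\{1,2\}$.

This means that $X^i$ contains all triples $(a,b,c)$ with $a=t$, or all triples with $b=t$.
In both cases, for every $s\in\F$ there is a pair $(a,b)$ with $a+b=s$ such that $(a,b,c)\in X^i$ for all $c$.
Hence the slice $X^i_{0,s}$ contains a parabola and is not thin.
By Lemma~\ref{lem:plane} it equals $\F^2$.
As $s$ was arbitrary, $X$ contains the block $i$.

A saturated set that contains a block also contains the adjacent blocks, since their vertices have $p$ neighbors in it.
As $H$ is connected, $X$ is not proper, a contradiction.
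So all slices are thin, and Lemma~\ref{lem:shifts} gives $|X|\le14\cdot1856p=25984p$.
\qed
\end{proof}

These lemmas combine to give the examples we are looking for.

\begin{theorem}\label{thm:example}
For every prime $p>1000$, the lattice $\UBB(\K_p)$ has $14p^3+2$ elements, and each of its proper sublattices has fewer than $26000p$ elements.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:linear} we may apply Lemma~\ref{lem:translation}, which gives the size of the lattice.
For a proper sublattice $U$, Lemma~\ref{lem:spread} yields $|U|\le|X_U|+2<26000p$.
\qed
\end{proof}

An interval of $\UBB(\K_p)$ that avoids $\bot$ and $\top$ has at most two elements.
So these lattices are their own DI-cores, and they remain irremovable even if very many intervals may be deleted at once.

\begin{corollary}
If deleting a union of $k\ge1$ intervals from $\UBB(\K_p)$ leaves a complete sublattice, then $k>7p^3-13000p$.
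\end{corollary}

To obtain lattices of every size, we link several of the contexts $\K_p$ in a cycle so that each one generates the next.

\begin{theorem}\label{thm:main}
There is a constant $C$ such that, for all $n\ge3$,
\[
n^{1/3}\ \le\ f(n)\ \le\ C\,n^{1/3}.
\]
\end{theorem}
\begin{proof}
The lower bound is Proposition~\ref{prop:fhn}.
For the upper bound we may assume that $n$ is large.

Put $h(x)\coloneqq14x^3-17$, let $q$ be the prime $1009$, and let $R_0\coloneqq n-2-2h(q)$.
As long as $R_{j-1}\ge h(q)$, let $p_j$ be the largest prime with $h(p_j)\le R_{j-1}$, and put $R_j\coloneqq R_{j-1}-h(p_j)$.
Bertrand's postulate gives $R_{j-1}<h(2p_j)\le9h(p_j)$, so $R_j\le\frac89R_{j-1}$.
Also $q\le p_j\le R_{j-1}^{1/3}$.
When the process stops, we append the prime $q$ twice.
We obtain primes $p_1,\dots,p_k>1000$ with $k\ge3$ and
\[
n-2=\sum_{j=1}^kh(p_j)+R,\qquad0\le R<h(q),\qquad\sum_{j=1}^kp_j=O(n^{1/3}).
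\]
Since $n$ is large, $p_1\ge17+2R$.

In each context $\K_p$ consider the set $D$ of Lemma~\ref{lem:linear} and the set
\[
E\coloneqq\{(0,(0,1,c))\mid c=0,1,\dots,16\}.
\]
These are disjoint sets of objects.
The slice $E^0_{0,1}$ consists of 17 points of a parabola.
By Lemma~\ref{lem:spread}, no proper saturated set of $\K_p$ contains $E$.

Take disjoint copies of $\K_{p_1},\dots,\K_{p_k}$.
For each $j$ modulo $k$, identify 17 objects of $D$ in copy $j$ with the 17 objects of $E$ in copy $j+1$.
Then choose $R$ disjoint pairs among the remaining objects of $D$ in copy $1$.
For each pair add a new attribute that is incident with exactly these two objects.
The resulting context $\K$ has $n-2$ vertices.

We check that $\K$ is linear.
All degrees are at least two, and two objects cannot share two attributes of the same copy.
If they shared attributes of two different copies, both objects would belong to both copies.
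As $k\ge3$, they would then lie in the set $D$ of one of these copies, where they have no common attribute.
Finally, the two objects of a new attribute belong only to copy $1$ and lie in its set $D$, so they share no other attribute.
Hence $\K$ is linear, and $\UBB(\K)$ has $n$ elements.

A saturated set $X$ of $\K$ restricts to a saturated set of every copy.
If $X$ contains copy $j$, then it contains the set $E$ of copy $j+1$, and hence all of copy $j+1$.
In this case $X$ contains all copies, and therefore also the new attributes.
So a proper saturated set is proper in every copy.
Lemmas~\ref{lem:translation} and~\ref{lem:spread} now give $\sigma(\UBB(\K))\le2+25984\sum_jp_j=O(n^{1/3})$.
\qed
\end{proof}

\section{Surviving Incidences in the Formal Context}
\label{sec:context}

We now measure a dismantling step by the number of incidences it keeps.
Proposition~\ref{prop:fhn} does not settle this, because the rectangles $\extent(x)\times\intent(x)$ overlap and differ in size.
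We take from Whaley's argument and its finite version~\cite{whaley,fhn} the idea of comparing ideals, filters and families of pairwise complementary elements.
The additional observation is that the incidences of such a family bound the number of ideals and filters needed to cover the lattice.

\begin{theorem}\label{thm:lower}
Let $\K=(G,M,I)$ be a formal context with at least four concepts.
Then $\K$ has a closed subrelation $J\ne I$ with $|J|\ge\sqrt{|I|/2}$.
\end{theorem}
\begin{proof}
Let $\UL=\UBB(\K)$, and let $t$ be the maximum of $|I(U)|$ over all proper complete sublattices $U$.
We have to show $|I|\le2t^2$.
If $L$ is a union of $k$ proper complete sublattices, then $|I|=|I(L)|\le kt$.
As $t$ is an integer, it suffices to find such a cover with $k=2$ or with $k\le2t$.
If $\UL$ is a chain, it has two distinct elements $x,y\notin\{\bot,\top\}$, and $L\setminus\{x\}$ and $L\setminus\{y\}$ form a cover.

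Otherwise, let $N$ be the nonempty set of concepts that are incomparable to some concept.
Put
\[
u\coloneqq\bigwedge N,\qquad v\coloneqq\bigvee N,\qquad T\coloneqq(u]\cup[v),\qquad Q\coloneqq\{x\in L\mid u<x<v\}.
\]
Two incomparable concepts both lie in $[u,v]$, so neither equals $u$ or $v$.
Thus $N\subseteq Q$.
Every concept outside $N$ is comparable to $u$ and $v$, so $L$ is the disjoint union of $T$ and $Q$.
For $z\in Q$, the sets $T\cup[z)$ and $T\cup(z]$ are complete sublattices.
They are proper, because $z$ is neither a lower nor an upper bound of $N$.

Choose a maximal set $X\subseteq Q$ such that $x\wedge y=u$ and $x\vee y=v$ for all distinct $x,y\in X$.
Then $X\neq\emptyset$, and $T\cup Y$ is a complete sublattice for every $Y\subseteq X$.
If $X=Q$, then $|X|\ge2$, and two proper sublattices of this form cover $L$.
So let $X\ne Q$.
For $x\in X$ consider the nonempty sets
\[
A_x\coloneqq\extent(x)\setminus\extent(u),\qquad B_x\coloneqq\intent(x)\setminus\intent(v).
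\]
The sets $A_x$ are pairwise disjoint, because the extent of an infimum is the intersection of the extents.
Therefore
\begin{equation}\label{eq:count}
\sum_{x\in X}\bigl(|A_x|+|B_x|\bigr)\ \le\ 2\sum_{x\in X}|A_x|\,|B_x|\ \le\ 2\,|I(T\cup X)|\ \le\ 2t.
\end{equation}
For $g\in A_x$ put $z_g\coloneqq u\vee\gamma g$, and for $m\in B_x$ put $z_m\coloneqq v\wedge\mu m$.
Then $u<z_g\le x\le z_m<v$, so these concepts lie in $Q$.

Let $y\in Q$.
There is some $x\in X$ with $x\wedge y>u$ or $x\vee y<v$.
For $y\in X$ take $x=y$, and otherwise use the maximality of $X$.
If $x\wedge y>u$, then $\extent(y)$ contains some $g\in A_x$, and so $y\ge z_g$.
If $x\vee y<v$, then $\intent(y)$ contains some $m\in B_x$, and so $y\le z_m$.
Hence the proper complete sublattices $T\cup[z_g)$ and $T\cup(z_m]$ cover $L$.
By~\eqref{eq:count} there are at most $2t$ of them.
\qed
\end{proof}

The assumption on the number of concepts is needed.
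A context with two objects, two attributes and one incidence has three concepts, and its only proper closed subrelation is empty.

The contexts of Definition~\ref{def:context} show that Theorem~\ref{thm:lower} is optimal up to a constant factor.
This holds even for reduced contexts, and even if closed subcontexts are allowed in place of closed subrelations.

\begin{theorem}\label{thm:upper}
For every prime $p>1000$, the context $\K_p=(G,M,I)$ is reduced and has $|I|=21p^4$ incidences.
Each of its proper closed subcontexts, and in particular each proper closed subrelation, has fewer than $18000\sqrt{|I|}$ incidences.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:translation} and~\ref{lem:linear}, the objects correspond bijectively to the atoms and the attributes to the coatoms, so $\K_p$ is reduced.
There are $7p^3$ objects with $3p$ attributes each.
Let $U$ be a proper sublattice.
Every atom or coatom in $U$ contributes $3p$ incidences to $I(U)$, while $\bot$ and $\top$ contribute none.
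By Lemma~\ref{lem:spread},
\[
|I(U)|\ \le\ 3p\,|X_U|\ <\ 78000p^2\ <\ 18000\sqrt{21p^4},
\]
as claimed.
\qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have determined how much any extension of interval-dismantling that leads to sublattices can guarantee to preserve in one step.
In the worst case, the best step keeps $\Theta(n^{1/3})$ of the $n$ elements of a lattice, so the bound of Freese, Hyndman and Nation has the right order of magnitude.
For contexts with at least four concepts, one can always keep $\sqrt{|I|/2}$ incidences, and in general no more than a constant multiple of this.
A single family of lattices of length three is extremal for both measures, up to constant factors.

We have not tried to optimize these factors, and we do not know whether $f(n)/n^{1/3}$ converges.
The maps $\alpha$ and $\beta$ of Lemma~\ref{lem:shifts} are the only part of the construction that is not explicit, and it remains open to find explicit ones.

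\begin{thebibliography}{12}

\bibitem{adams}
Adams, M.E., Freese, R., Nation, J.B., Schmid, J.: Maximal sublattices and Frattini sublattices of bounded lattices. J. Austral. Math. Soc. Ser. A \textbf{63}, 110--127 (1997)

\bibitem{adaricheva}
Adaricheva, K., Mata, A., Silberger, S., Zamojska-Dzienio, A.: Conjecture on maximal sublattices of finite semidistributive lattices and beyond. Discrete Math. Theor. Comput. Sci. \textbf{28}(2), \#32 (2026). arXiv:2507.22682

\bibitem{alon}
Alon, N., R\"odl, V.: Sharp bounds for some multicolor Ramsey numbers. Combinatorica \textbf{25}, 125--141 (2005)

\bibitem{felde}
Felde, M., Koyda, M.: Interval-dismantling for lattices. arXiv:2208.01479 (2022)

\bibitem{fhn}
Freese, R., Hyndman, J., Nation, J.B.: Whaley's theorem for finite lattices. Order \textbf{20}, 223--228 (2003)

\bibitem{fca-book}
Ganter, B., Wille, R.: Formal Concept Analysis: Mathematical Foundations. Springer, Berlin (1999)

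\bibitem{kelly}
Kelly, D., Rival, I.: Crowns, fences, and dismantlable lattices. Canad. J. Math. \textbf{26}, 1257--1271 (1974)

\bibitem{koyda}
Koyda, M., Stumme, G.: Boolean substructures in formal concept analysis. arXiv:2104.07159 (2021)

\bibitem{pollard}
Pollard, J.M.: A generalisation of the theorem of Cauchy and Davenport. J. London Math. Soc. (2) \textbf{8}, 460--462 (1974)

\bibitem{rival73}
Rival, I.: Maximal sublattices of finite distributive lattices. Proc. Amer. Math. Soc. \textbf{37}, 417--420 (1973)

\bibitem{rival74}
Rival, I.: Lattices with doubly irreducible elements. Canad. Math. Bull. \textbf{17}, 91--95 (1974)

\bibitem{whaley}
Whaley, T.P.: Large sublattices of a lattice. Pacific J. Math. \textbf{28}, 477--484 (1969)

\end{thebibliography}

\end{document}
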